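# Graphic Submodular Function Minimization: A Proof by Adding Up the Gains

Claude

*Autonomous unpublished manuscript*

**Summary.** The sum of the rank function of a graph on $n$ vertices and a linear function on its edges can be minimized with $n-1$ minimum cut computations, on networks with at most $i+2$ vertices ($i=2,\dots,n$). This is achieved by the Optimal Cooperation algorithm, whose validity is the main theorem of Preissmann and Sebő (2009). We give a short proof for the same algorithm, with any order of the vertices and any choice among the minimum cuts. Each vertex is credited with the gain made when it is inserted, and one inequality shows that no partition is worth more than the total credit. The proof needs no submodular inequality, no uncrossing and no structural property of optimal solutions. It also shows that the additive errors of inexact cut computations at worst add up.

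## 1 Introduction

Graphs are finite and may have parallel edges. Let $G=(V,E)$ be a graph with $n\ge 1$ vertices. For $A\subseteq E$, let $c(A)$ be the number of components of $(V,A)$, so that $r(A)=n-c(A)$ is the rank of $A$. For $X\subseteq V$, we write $G(X)$ for the subgraph induced by $X$ and $E(X)$ for its edge set. Functions on vertices or edges are extended to sets by summation. The problem is the following, where the sign of $w$ is chosen for later convenience.

**Graphic Submodular Function Minimization (GSM)**
**Input:** a graph $G=(V,E)$ and $w:E\to\mathbb R$.
**Output:** a set $A\subseteq E$ minimizing $r(A)-w(A)$.

An equivalent form is *Optimal Cooperation*:

$$\text{Maximize } \{\,f(A):=c(A)+w(A)\ :\ A\subseteq E\,\}. \tag{OC}$$

Removing an edge of negative weight from $A$ increases $f(A)$, so such edges can be deleted from $G$. Loops do not affect $c$ and can be decided by their signs. *From now on $G$ has no loops and $w\ge0$.* This includes the range $0<w<1$ considered by Preissmann and Sebő.

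The *value* of a partition $\mathcal P$ of a set $U\subseteq V$ into nonempty classes is

$$g(\mathcal P):=\sum_{P\in\mathcal P}\bigl(1+w(E(P))\bigr),$$

and $\mathcal P$ is *optimal* if no partition of $U$ has a larger value. An optimal partition $\mathcal P$ of $V$ solves (OC). Indeed, let $E(\mathcal P)$ be the set of edges lying inside its classes. If $A\subseteq E$ and $\mathcal Q$ is the partition into the components of $(V,A)$, then

$$f(A)\le g(\mathcal Q)\le g(\mathcal P)\le f(E(\mathcal P)), \tag{1}$$

because $A\subseteq E(\mathcal Q)$ and $c(E(\mathcal P))\ge|\mathcal P|$.

Cunningham (1985) solved the problem, under the name Optimal Attack, with one minimum cut per edge. Barahona (1992) and Baïou et al. (2000) need only one per vertex. So does the OC algorithm of Anglès d'Auriac et al. (2002) and Preissmann and Sebő (2009), which moreover stores nothing but a partition and shrinks its classes. Recently Chandrasekaran and Sagar (2026) obtained a randomized almost-linear time algorithm for polynomially bounded data, by a different and more elaborate method.

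Our concern is the proof of validity of the OC algorithm. The closest earlier arguments known to us are of three kinds.

1. *Extending optimal solutions.* Anglès d'Auriac et al. (2002) and Preissmann and Sebő (2009) deduce from the supermodularity of $f$ that an optimal solution for a subgraph is contained in one for the whole graph. They then modify the latter until only the class of the new vertex has changed.

2. *Contracting safe sets.* Narayanan (1991, 1997) uses a submodular inequality for partitions to find sets that lie within a class of some optimal partition, and fuses them. The dense cores of Cen et al. (2025) play a similar role for minimum ratio cuts.

3. *Uncrossing tight sets.* The greedy algorithm for Dilworth truncation (Frank and Tardos 1988; see also Schrijver 2003) computes a vector satisfying a system of inequalities. Submodularity is then used to assemble a partition from the tight sets. This underlies the algorithms of Barahona and of Baïou et al. Their networks depend on the vector, so a further argument is needed to reach the OC algorithm.

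We credit each vertex with the increase in value caused by its insertion. The credits sum to the value of the output by definition. It therefore suffices to check that every nonempty set $X$ receives at least $1+w(E(X))$. Crediting marginal gains is a classical idea (Edmonds 1970; Shapley 1971), and up to a change of variables the credits form the vector of item 3. Our contribution is the direct verification in Lemma 2.1, which replaces the structural steps of all three approaches.

Section 2 contains the complete proof and compares it with the earlier ones. In Sect. 3 we derive three further results in the same way.

## 2 Solution

We first prove the inequality and then recall how a vertex is inserted with one minimum cut. The third subsection puts the two together.

### 2.1 Extension of a Partition

For disjoint sets $X_1,\dots,X_k\subseteq V$, let $\delta(X_1,\dots,X_k)$ be the set of edges joining two different ones. Let $\mathcal P$ be a partition of $U\subseteq V$ and let $u\in V\setminus U$. An *extension* of $\mathcal P$ by $u$ replaces some classes $P_1,\dots,P_k$ ($k\ge0$) by the single class $\{u\}\cup P_1\cup\dots\cup P_k$. Its *gain*, that is, the resulting change in value, is

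$$1-k+w\bigl(\delta(\{u\},P_1,\dots,P_k)\bigr). \tag{GAIN}$$

Say that a function $y:U\to\mathbb R$ *covers* $U$ if

$$y(X)\ge 1+w(E(X))\qquad\text{for every nonempty }X\subseteq U.$$

In that case, summing over the classes gives

$$g(\mathcal Q)\le y(U)\qquad\text{for every partition }\mathcal Q\text{ of }U. \tag{BOUND}$$

**Lemma 2.1.** *Suppose that $y$ covers $U$. Let $\mathcal P$ be any partition of $U$, let $u\in V\setminus U$, and define $y(u)$ as the largest gain of an extension of $\mathcal P$ by $u$. Then $y$ covers $U\cup\{u\}$.*

*Proof.* Let $u\in X\subseteq U\cup\{u\}$, and let $P_1,\dots,P_k$ be the classes of $\mathcal P$ that meet $X$. Merging these classes with $u$ is one of the extensions, so

$$
\begin{aligned}
y(X)&=y(u)+\sum_{j=1}^k y(X\cap P_j)\\
&\ge 1-k+w\bigl(\delta(\{u\},P_1,\dots,P_k)\bigr)+\sum_{j=1}^k\bigl(1+w(E(X\cap P_j))\bigr)\\
&\ge 1+w(E(X)).
\end{aligned}
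$$

The last step holds because $w\ge 0$ and each edge of $E(X)$ either lies inside some $X\cap P_j$ or belongs to $\delta(\{u\},P_1,\dots,P_k)$. □

### 2.2 Computing the Best Extension

Let $H$ be obtained from $G(U\cup\{u\})$ by shrinking each class of $\mathcal P$ to a vertex. Edges inside a class are deleted, and the others keep their weights. The extensions of $\mathcal P$ by $u$ correspond to the sets $W\subseteq V(H)$ containing $u$. By (GAIN), the gain of $W$ is $2-|W|+w(E_H(W))$, where $E_H(W)$ is the set of edges of $H$ inside $W$.

Define a network $N(H)$ on $V(H)$ and two new vertices $s,t$:

- for each vertex $v$ of $H$, add an arc $v\to t$ of capacity $1$;
- for each edge $e=vv'$ of $H$, add two paths $s\to v\to v'$ and $s\to v'\to v$, made of four new arcs of capacity $w(e)/2$.

After parallel arcs are combined, this is the network used by Preissmann and Sebő, which comes from Picard and Queyranne (1982) and Padberg and Wolsey (1983). The next lemma is known from those papers, and we prove it for completeness.

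**Lemma 2.2.** *If $u\in W\subseteq V(H)$, then the gain of $W$ and the total capacity of the arcs leaving $W\cup\{s\}$ sum to the constant $2+w(E(H))$.*

*Proof.* A path $s\to v\to v'$ has no arc leaving $W\cup\{s\}$ if $v,v'\in W$, and has exactly one otherwise. The arcs into $t$ contribute $|W|$. Hence the capacity is $|W|+w(E(H))-w(E_H(W))$. □

The extensions of largest gain thus correspond to the $(s,t)$-cuts of least capacity among those with $u$ on the side of $s$. Finding one is an ordinary minimum cut problem once $u$ is identified with $s$.

### 2.3 The Algorithm

**OC algorithm** (Anglès d'Auriac et al. 2002; Preissmann and Sebő 2009)

INPUT: a loopless graph $G=(V,E)$ with weights $w\ge0$.
OUTPUT: a partition of $V$.

Start with $U=\emptyset$ and $\mathcal P=\emptyset$. Repeat the following steps until $U=V$, and then return $\mathcal P$.

1. Pick any $u\in V\setminus U$ and form the shrunk graph $H$.
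2. Among the $(s,t)$-cuts of $N(H)$ with $u$ on the source side, find any one of minimum capacity. Let $W\cup\{s\}$ be its source side.
3. Replace $\mathcal P$ by the extension corresponding to $W$, and add $u$ to $U$.

The following is Theorem 2.7 of Preissmann and Sebő (2009), together with their count of the cut computations.

**Theorem 2.3.** *Let $G$ be loopless and $w\ge0$. For all choices in Steps 1 and 2, the output $\mathcal P^*$ is an optimal partition of $V$, and $E(\mathcal P^*)$ solves (OC) and (GSM). The algorithm needs $n-1$ minimum cut computations, and the network of iteration $i$ has at most $i+2$ vertices.*

*Proof.* Let $y(u)$ be the gain made when $u$ is inserted, so that $y(V)=g(\mathcal P^*)$. By Lemma 2.2, each of these gains is the largest available in its iteration. Applying Lemma 2.1 once per iteration, starting from $U=\emptyset$, we see that $y$ covers $V$. By (BOUND), every partition $\mathcal Q$ of $V$ satisfies

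$$g(\mathcal Q)\le y(V)=g(\mathcal P^*).$$

The claim about $E(\mathcal P^*)$ follows from (1). In iteration $i$ the graph $H$ has at most $i$ vertices, and in the first iteration $W=\{u\}$ is forced. □

### 2.4 Comparison with Earlier Proofs

(i) The argument above never selects or modifies an optimal solution. The supermodularity of $f$, the containment of optimal solutions and the extension theorem (the inequality (SUPER), Lemma 2.1 and Theorem 2.3 of Preissmann and Sebő) are all replaced by the one computation in our Lemma 2.1. What the two proofs share is the formula for the gain and the network.

(ii) We never have to show that a shrinking is safe. Lemma 2.1 holds for *every* partition $\mathcal P$, optimal or not, and assumes no relation between $\mathcal P$ and the values of $y$ on $U$. The shrunk graph serves only to describe the possible extensions.

(iii) With $x(v)=1-y(v)$, the covering inequalities become $x(X)\le |X|-1-w(E(X))$, the system used in Dilworth truncation. The greedy proof defines $x$ so that these inequalities hold, and must then uncross to obtain a partition attaining the bound. Here the partition attains the bound by definition, and the inequalities follow by addition. In this sense $y$ is a dual certificate. The algorithm does not store it, and no duality theorem is used.

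## 3 Applications

Nothing in this section is needed for Theorem 2.3. The graph is still loopless and the weights are nonnegative.

### 3.1 Updating an Optimal Partition

Theorems 2.3 and 2.4 of Preissmann and Sebő (2009) update an *arbitrary* optimal solution when a vertex is added or a weight is raised. We recover both, stated for partitions; the passage to edge sets is given by (1).

We use one observation. *If $\mathcal P$ is any optimal partition of $U$, then some $y$ covers $U$ with $y(U)=g(\mathcal P)$.* Indeed, by the proof of Theorem 2.3, the gains of a run of the algorithm on $G(U)$ cover $U$ and sum to the optimal value.

**Corollary 3.1.** *If $\mathcal P$ is an optimal partition of $U$ and $u\in V\setminus U$, then every extension $\mathcal P'$ of $\mathcal P$ by $u$ of largest gain is an optimal partition of $U\cup\{u\}$.*

*Proof.* Take $y$ as in the observation. Lemma 2.1 extends it to a function covering $U\cup\{u\}$ with total $g(\mathcal P')$. Now apply (BOUND). □

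**Corollary 3.2.** *Let $\mathcal P$ be an optimal partition of $V$ for $w$, and let $w'$ be obtained by raising the weight of one edge $e=uv$. If $e$ lies inside a class, then $\mathcal P$ is optimal for $w'$. Otherwise, consider the partitions obtained by merging the class of $u$ with zero or more other classes. Any one of largest $w'$-value among them is optimal for $w'$.*

*Proof.* In the first case the value of $\mathcal P$ rises by $w'(e)-w(e)$, and no value rises by more.

In the second case, let $\mathcal P'$ be the chosen partition, write $g'$ for the $w'$-value, and put $\gamma=g'(\mathcal P')-g'(\mathcal P)$. Take $y$ covering $V$ for $w$ with $y(V)=g(\mathcal P)=g'(\mathcal P)$. Let $u\in X\subseteq V$, and let $P_1,\dots,P_k$ be the classes of $\mathcal P$ that meet $X$. By the choice of $\mathcal P'$, and since $e$ lies inside no class,

$$\gamma\ge 1-k+w'(\delta(P_1,\dots,P_k)),\qquad y(X\cap P_j)\ge 1+w'(E(X\cap P_j))\quad(1\le j\le k).$$

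Adding these gives $y(X)+\gamma\ge1+w'(E(X))$. Sets avoiding $u$ are unaffected by the change of weight. So raising $y(u)$ by $\gamma$ yields a function covering $V$ for $w'$ with total $g'(\mathcal P')$, and (BOUND) applies. □

### 3.2 Inexact Minimum Cuts

After an inexact cut computation, the current partition need not be optimal, nor refine any optimal partition of $V$. Lemma 2.1 requires neither property.

**Corollary 3.3.** *Suppose that the cut used in iteration $i$ has $u$ on its source side, and that its capacity exceeds the minimum of Step 2 by at most $\varepsilon_i$. Then the value of the output is at least the optimal value minus $\sum_i\varepsilon_i$.*

*Proof.* Let $y(u)$ be the largest gain available when $u$ is inserted. By Lemma 2.1, $y$ covers $V$, so $y(V)$ is at least the optimal value. By Lemma 2.2, the gain actually made in iteration $i$ is at least $y(u)-\varepsilon_i$. Sum over the iterations. □

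## 4 Conclusion

The validity of the OC algorithm rests on one step: split a set along the classes that exist when its last vertex is inserted. The gain of that vertex pays for joining the pieces, and the pieces have already been paid for. The same step gives the two updating theorems and the error bound for inexact cuts.
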